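# Choice of Scoring Rules for a Unique Parametric Fit at Every Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

A property such as skewness can be elicited indirectly by fitting a parametric model under a weighted sum of proper losses for several sub-properties. Hu and Kash (2025) studied how the global minimizer moves with the weights. We ask which losses make that minimizer the only stationary point, whatever the weights are. We work with Chebyshev models, a class that contains every family in their experiments.

For correctly specified data, a smooth proper loss has no spurious local minimum on any such model if and only if its Hessian is totally nonnegative. Under misspecification, and a compactness assumption, we give an exact weight-free test for spurious stationary points that involves only $d+1$ sub-properties at a time, where $d$ is the number of parameters. We also show that a second stationary point exists at some weight if and only if the global fit jumps at some weight.

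For the log-normal model with squared losses on three moments, the stationary point is unique at every weight exactly when $E[X]^3E[X^3]\le\frac{400}{49}E[X^2]^3$. Beyond this threshold the fitted skewness jumps. Finally, exactly one power loss, QLIKE, gives a unique three-moment fit for every data distribution and every weight in all four of the log-normal, Gamma, log-logistic and Beta models.

## 1 Introduction

Proper scoring rules reward a forecaster for reporting the true value of a statistical property (Savage, 1971; Gneiting and Raftery, 2007). Variance and skewness have no strictly proper scoring rule of their own, but they are functions of moments, which do. One can therefore fit a parametric model under a weighted sum of losses for the moments and read the target from the fitted model.

Hu and Kash (2025) introduced the problem of choosing the weights in this procedure. Their theory describes the global minimizer of the total loss, while their experiments compute it by local search. For the log-normal model the computed fit depended strongly on the starting point. Their Appendix F considers multiple local minima as an explanation and attributes the effect instead to a long, narrow valley of the loss. This raises a question that comes before tuning: when is the fit the only stationary point *for all weights at once*, and can the choice of losses guarantee it?

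The closest earlier result is due to Forneron and Zhong (2023). They give a sufficient rank condition for global convergence of moment estimators, with a fixed weighting matrix and at most moderate misspecification. Andrews, Chen and Tecchio (2025) describe how misspecified estimands vary with the weighting matrix. Landscapes have also been studied for particular pairs of a loss and a model. The population likelihood of Gaussian mixtures can have bad local maxima (Jin et al., 2016), but it has none in the univariate case with free mixing weights (Xu, Hsu and Maleki, 2018, for two symmetric components; arXiv:2612.34252 in general). Our conditions are necessary and sufficient, hold across all weights, and allow large misspecification.

Several of our tools are classical. Counting sign changes of a residual comes from total positivity and nonlinear approximation (Karlin, 1968; Braess, 1986). Reduction to $d+1$ objectives is familiar in convex multi-objective optimization (Ward, 1989). Deducing structure from uniqueness of projections is the theme of the theory of Chebyshev sets (Bauschke et al., 2009), where the data point varies and the weights do not.

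Our results are as follows.

1. We characterize the proper losses with no spurious minimum on any correctly specified Chebyshev model (Theorem 4.1). A corollary characterizes fully separable losses.
2. Under misspecification we give an exact test for spurious stationary points, and show that extra stationary points are equivalent to jumps of the fit (Theorems 5.2 and 5.3).
3. We find the sharp threshold for the log-normal model with squared losses on three to six moments (Theorems 6.1 and 6.2).
4. We show that QLIKE is the only power loss that works for all data in all four skewness models of Hu and Kash (Theorem 7.1).

## 2 Preliminaries

### 2.1 Proper losses for expectations

Let the sub-properties be $\hat r_j(p)=E_p[\rho_j(X)]$ for $j=1,\dots,M$, and write $y=\hat r(p)$ for their true values. Reports $r$ range over an open convex set $K$ of attainable values. Up to a term free of $r$, proper losses for $\hat r$ are Bregman divergences (Savage, 1971; Abernethy and Frongillo, 2012):
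$$D(y,r)=\phi(y)-\phi(r)-\nabla\phi(r)\cdot(y-r).$$
We assume that $\phi$ is smooth and that $H=\nabla^2\phi$ is positive definite. We call $H$ the *Hessian of the loss*. Note that $\nabla_rD=H(r)(r-y)$.

The loss is *fully separable* if $H$ is diagonal. With weights $c\in\mathbb R^M_{++}$, such a loss is
$$\mathcal L_c(r)=\sum_j c_jL_j(r_j),\qquad L_j'(r)=h_j(r)(r-y_j),\qquad L_j(y_j)=0,$$
where $h_j>0$. The *power loss* of exponent $\nu$ has $h_j(r)=r^{-\nu}$ for all $j$. Up to a constant factor, $\nu=0$ is squared loss and $\nu=1$ is the Poisson deviance. The case $\nu=2$ is the QLIKE loss $y/r-\log(y/r)-1$ (Patton, 2011).

### 2.2 Sign changes

Let $S(v)$ be the number of sign changes of a vector $v$ after its zeros are deleted. We say that $v$ *alternates* on $C=\{j_0<\dots<j_d\}$ if the numbers $(-1)^kv_{j_k}$ are all positive or all negative. It *weakly alternates* on $C$ if they are all nonnegative or all nonpositive. A matrix is *totally nonnegative* if all its minors are nonnegative. We use two known facts.

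- **(F1)** A nonsingular matrix $H$ satisfies $S(Hv)\le S(v)$ for all $v$ if and only if no two of its minors of the same order have opposite signs. This is the Schoenberg–Motzkin theorem (see Karlin, 1968, Chapter 5). For positive definite $H$, the condition is total nonnegativity.
- **(F2)** Every nonzero vector $g$ in a linear subspace is a sum of vectors of minimal nonempty support in that subspace, whose nonzero entries have the same signs as the corresponding entries of $g$ (Rockafellar, 1969).

## 3 Main problem

A model with $d<M$ parameters is a smooth map $\theta\mapsto r(\theta)=\hat r(q_\theta)\in K$ on an open set $\Theta\subseteq\mathbb R^d$. A *fit* is a global minimizer of the loss over $\Theta$. A stationary point that is not a fit is *spurious*. The *residual* is $r(\theta)-y$. Throughout, $C$ denotes a set of $d+1$ indices.

**Problem 1.** Call the sub-losses *safe* for a model and a distribution $p$ if, for every $c\in\mathbb R^M_{++}$, the function $\theta\mapsto\mathcal L_c(r(\theta))$ has exactly one stationary point and that point is a fit. Which losses are safe, and for which $p$?

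Some condition on the model is needed, since a model that bends back toward $y$ creates local minima. The following one extends the increasing curves of Hu and Kash to several parameters.

**Definition.** A model is *Chebyshev* if no chord $r(\theta)-r(\theta')$ with $\theta\ne\theta'$, and no derivative of $r$ in a nonzero direction, weakly alternates on any $C$.

**Lemma 3.1.** *With $r_j=E[X^j]$, the log-normal, Gamma, log-logistic (shape above $M$) and Beta families are Chebyshev for every $M\ge3$. So is every one-parameter family on an interval whose sub-properties have positive derivatives.*

*Proof.* The last claim is immediate. In the first three families, $\frac1j\log r_j=\mu+k_j(s)$, where $\mu$ is the log scale and $s$ is the log-variance $v^2$, the shape, or $\pi$ divided by the shape, respectively. The derivatives $k_j'(s)$ are
$$\frac j2,\qquad \frac1j\sum_{i=0}^{j-1}\frac1{s+i},\qquad \frac1{js}-\cot js .$$
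Each is strictly monotone in $j$, in a direction independent of $s$. Hence every chord and tangent has the signs of a strictly monotone sequence or of a nonzero constant. Such a sequence has no weakly alternating triple.

For $\mathrm{Beta}(a,b)$, put $s=a+b$, so that $\log r_j=\sum_{i=0}^{j-1}\log\frac{a+i}{s+i}$. Along a chord or tangent, the change in the $i$th summand has the sign of a nonzero affine function of $i$. The partial sums therefore have a monotone sign sequence with at most one zero. $\square$

**Lemma 3.2.** *The following hold at every point of a Chebyshev model.*

- *(a) Any $d$ of the gradients $\nabla r_j$ are independent, and any $d$ of the values $r_j$ determine $\theta$.*
- *(b) If $g\ne0$ and $\sum_jg_j\nabla r_j=0$, then $g$ alternates on some $C$.*
- *(c) If $g$ alternates on $C$, then $\sum_ja_jg_j\nabla r_j=0$ has a nonnegative solution $a$ with support $C$. This solution is unique up to scale and is a limit of strictly positive solutions.*

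*Proof.* A vector with $d$ zeros weakly alternates on some $C$, which gives (a). So the minimal dependences among the gradients are supported exactly on the sets $C$.

Let $n$ be such a dependence, and suppose that two consecutive entries of $n$ on $C$ have the same sign. Take a nonzero tangent vector vanishing at the other $d-1$ indices of $C$. It is orthogonal to $n$, so it weakly alternates on $C$, a contradiction. Thus $n$ alternates, and (F2) gives (b).

For (c), take $a_j=|n_j/g_j|$ on $C$. To approximate this solution, set $a_j=\varepsilon$ off $C$ and correct the entries on $C$ by $O(\varepsilon)$, using (a). $\square$

## 4 Analysis for correctly specified models

We first allow all proper losses, separable or not.

**Theorem 4.1.** *The following are equivalent.*

1. *$H(r)$ is totally nonnegative for every $r\in K$.*
2. *For every Chebyshev model and every $y=r(\theta_0)$, the only stationary point of $D(y,r(\theta))$ is $\theta_0$.*
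3. *For every such model and $y$, the only local minimizer is $\theta_0$.*

*Proof.* Assume (1), let $\theta\neq\theta_0$, and put $g=H(r(\theta))(r(\theta)-y)$. Then $g\neq0$, and (F1) gives $S(g)\le S(r(\theta)-y)\le d-1$. By Lemma 3.2(b), $\theta$ is not stationary. This proves (2), which implies (3).

Now suppose that $H(r^0)$ is not totally nonnegative. By (F1) there is a $v$ such that $g=H(r^0)v$ has $S(g)>S(v)$. We may assume that $v$ has no zeros: they can be filled with tiny entries without changing $S(v)$ or decreasing $S(g)$. Put $d=S(v)+1$ and $y=r^0-\varepsilon v$. Choose $\varepsilon>0$ so small that $\nabla_r^2D(y,r^0)$ is positive definite and some open box in $K$ contains both $y$ and $r^0$.

Let $\Theta$ be the space of polynomials $P$ of degree below $d$. The linear model $P\mapsto(P(1),\dots,P(M))$ is Chebyshev, because the $d$th divided differences of $P$ vanish. Lemma 3.2(c) gives $a_j>0$ with
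$$\sum_ja_jg_jP(j)=0\qquad\text{for all }P\in\Theta .$$
Since $S(v)=d-1$, some $P_0\in\Theta$ has $P_0(j)v_j<0$ for all $j$. Choose smooth functions $\chi_j$ with positive derivative and values in the sides of the box, such that
$$\chi_j(z)=r^0_j+a_jz\ \text{ near }0,\qquad \chi_j(P_0(j))=y_j .$$

The model $r_j(P)=\chi_j(P(j))$ is Chebyshev, since the $\chi_j$ preserve the signs of chords and tangents. It contains $y$. Near $P=0$ it is affine, with tangent space orthogonal to $\nabla_rD(y,r^0)=\varepsilon g$. Hence $P=0$ is a strict local minimizer with positive loss, and (3) fails. $\square$

**Corollary 4.2.** *A loss is fully separable if and only if it has no spurious local minimum on any correctly specified curve whose coordinates have nowhere vanishing derivatives.*

*Proof.* Such a curve becomes Chebyshev after some sub-properties are negated, and negation keeps a diagonal $H$ diagonal. Conversely, suppose that $H_{ij}(r^0)\neq0$ with $i\ne j$. After a negation, $H_{ij}(r^0)<0$. A positive $v$ close to the $j$th unit vector has $S(Hv)>0=S(v)$, so the construction above applies with $d=1$. $\square$

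**Remark.** Some standard losses fail the test. The covariance matrix of $X,\dots,X^M$ for a positive variable $X$ has positive entries, so its inverse, the efficient weighting matrix, has a negative entry.

The Dawid–Sebastiani (1999) loss fails on a standard family. Take the inverse Gaussian model with mean $\theta$ and variance $\theta^3$. The expected loss is $3\log\theta+(\theta_0^3+(\theta-\theta_0)^2)/\theta^3$, with derivative
$$\theta^{-4}(\theta-\theta_0)\left[3\theta^2-(1-3\theta_0)\theta+3\theta_0(1+\theta_0)\right].$$
For $\theta_0=0.01$ there is a spurious local minimum at $\theta\approx0.288$.

## 5 General theory for misspecified models

From now on the loss is fully separable and the model is Chebyshev. Theorem 4.1 settles the case where $y$ lies on the model, so we assume that it does not. This section uses only that each $L_j$ is smooth, that $L_j'(r)$ has the sign of $r-y_j$, and that $L_j''(y_j)>0$. It therefore applies beyond expectations.

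### 5.1 A test that does not involve the weights

Let $\Omega_C$ be the open set of parameters whose residual alternates on $C$. Let $A$ be the set of parameters whose residual weakly alternates on some $C$. By Lemma 3.2, the points that are stationary for some positive weights form the set $\bigcup_C\Omega_C\subseteq A$.

For $\theta\in\Omega_C$, let $(n_j)_{j\in C}$ be the dependence among the $\nabla r_j$ that has the signs of the residual. Define, up to a positive factor,
$$Q_C(\theta)=\sum_{j\in C}n_j\left(\nabla^2r_j+\frac{L_j''}{L_j'}\,\nabla r_j\nabla r_j^{\top}\right).\tag{1}$$
This is the second derivative of the total loss for the weights supported on $C$ that make $\theta$ stationary.

**Lemma 5.1.**

- *(a) If $Q_C(\theta)$ has a negative eigenvalue, then $\theta$ is a spurious stationary point for some positive weights.*
- *(b) Suppose that all $Q_C(\theta)$ are positive definite. Then every stationary point is a nondegenerate local minimum. If $A$ is also compact, each $c$ has at most one stationary point.*

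*Proof.* Part (a) follows from Lemma 3.2(c) and continuity in $c$.

For (b), let $\theta$ be stationary and put $g_j=c_jL_j'$. Decompose $g$ by (F2). The second derivative of the total loss is then a positive combination of matrices $Q_C(\theta)$, plus the terms $c_jL_j''(y_j)\nabla r_j\nabla r_j^\top$ for the indices with zero residual. So it is positive definite.

Now move $c$ along a segment to the indicator vector of a set $B$ of $d$ indices. At that endpoint, stationarity means $r_j=y_j$ on $B$. By Lemma 3.2(a) there is at most one such point, and it is nondegenerate. Along the whole segment, the stationary points are nondegenerate and lie in the compact set $A$. By the implicit function theorem their number is constant. $\square$

Say that $\theta'$ *dominates* $\theta$ if each $r_j(\theta')$ lies weakly between $y_j$ and $r_j(\theta)$.

**Assumption (P).** The set $A$ is compact, and every parameter is dominated by a point of $A$.

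Under (P), a fit exists for all weights and all sub-losses.

**Theorem 5.2.** *Assume (P). No positive weight has a spurious stationary point if and only if $Q_C(\theta)$ is positive semidefinite for every $C$ and every $\theta\in\Omega_C$. If all these matrices are positive definite, the sub-losses are safe.*

*Proof.* By Lemma 5.1, it remains only to show that semidefiniteness suffices. Replace $L_j$ by $L_j+\varepsilon L_j^2$. This adds to $Q_C$ the positive definite matrix
$$\sum_{j\in C}\frac{2\varepsilon\, n_jL_j'}{1+2\varepsilon L_j}\,\nabla r_j\nabla r_j^\top ,$$
so the new sub-losses are safe. A point $\theta$ that is stationary for $c$ is stationary for the new sub-losses with weights $c_j/(1+2\varepsilon L_j(r_j(\theta)))$. It therefore minimizes that loss globally. Letting $\varepsilon\to0$ shows that it minimizes $\mathcal L_c$. $\square$

### 5.2 Stationary points and jumps of the trajectory

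A spurious stationary point never appears on a trajectory of fits. Its existence can nevertheless be read from those trajectories.

**Theorem 5.3.** *Assume (P). The following are equivalent.*

1. *The sub-losses are safe.*
2. *The fit is unique for every $c\in\mathbb R^M_{++}$.*
3. *Fits $\theta_c$ can be chosen to be continuous in each weight separately.*

*Proof.* Clearly (1) implies (2). Under (2), the map $c\mapsto\theta_c$ has a closed graph and takes values in the compact set $A$. So it is continuous, which gives (3).

**(3) implies (2).** Let $\theta\ne\theta'$ be fits for the same $c$, with $\theta\in\Omega_C$. Suppose that every sub-loss takes the same value at both points. Then for each $j$, the numbers $r_j(\theta)$ and $r_j(\theta')$ are equal or lie on opposite sides of $y_j$. The chord then weakly alternates on $C$, which is impossible.

So, after relabeling, $L_i(r_i(\theta))<L_i(r_i(\theta'))$ for some $i$. Raising $c_i$ cannot raise the value of $L_i$ at a fit, whichever fits are chosen (Hu and Kash, 2025, Lemma 5.1). Hence that value jumps at $c_i$, and (3) fails.

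**(2) implies (1).** We proceed in three steps.

*Step 1: each $\Omega_C$ is connected.* Only one of the two alternating sign patterns $\sigma$ occurs on $\Omega_C$, since otherwise a chord would alternate. Put $z_j=\sigma_j(r_j-y_j)$, so that $\Omega_C=\{z_j>0\text{ for }j\in C\}$, and fix $i\in C$.

Let $U$ be a component of $\Omega_C$. Its closure is compact, so $z_i$ attains a positive maximum there, at a point $\bar\theta$. Near $\bar\theta$ the other $d$ functions $z_j$ are coordinates. In a small coordinate ball, $\Omega_C$ is the convex set where they are all positive, and so this set lies in $U$.

The gradients of the $z_j$, $j\in C$, have a dependence with positive coefficients. Hence $z_i$ is strictly decreasing in each of the other coordinates, and maximality forces them all to vanish at $\bar\theta$. By Lemma 3.2(a) this determines $\bar\theta$. All components therefore overlap near the same point, so there is only one.

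*Step 2: each nonempty $\Omega_C$ contains a fit.* Take weights $1$ on $C$ and $\varepsilon$ elsewhere. As $\varepsilon\to0$, the fits have a limit point in $A$, which is stationary for the indicator weights of $C$. Its residual on $C$ either vanishes or alternates. If it vanished, the chord to a point of $\Omega_C$ would alternate. So the limit point lies in the open set $\Omega_C$, and so does some fit.

*Step 3.* Let $I$ be the set of pairs $(\theta,c)$ with $c$ positive and $\theta$ stationary for $c$. Its $d$ defining equations are linear in $c$, and have rank $d$ in $c$ by Lemma 3.2. Hence $I$ is an $M$-dimensional manifold, and its projection to $\Theta$ is an open map with convex fibers.

The graph $I_0=\{(\theta_c,c)\}$ is closed in $I$. It is also open, by invariance of domain. Each fiber therefore lies in $I_0$ or misses it. So $I_0$ and $I\setminus I_0$ project to disjoint open sets whose union is $\bigcup_C\Omega_C$. By Steps 1 and 2, every $\Omega_C$ lies in the first of these sets. Thus $I=I_0$. $\square$

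## 6 Extensive analysis for squared losses

From here on $r_j=E[X^j]$, and $p$ is a non-degenerate distribution on $(0,\infty)$ with $M$ finite moments. Empirical distributions are included.

Write $u_j=\log r_j$ and $t_j=r_j/y_j$. For a power loss, computing (1) in the coordinates $u_j$ gives
$$Q_C=\sum_{j\in C}n_j\left(\nabla^2u_j+\kappa(t_j)\nabla u_j\nabla u_j^\top\right),\qquad \kappa(t)=2-\nu+\frac1{t-1}.\tag{2}$$
Here $n$ is the dependence among the $\nabla u_j$ that has the signs of $t_j-1$. For $C=\{i<j<l\}$, call a point of $\Omega_C$ *heavy* if $t_i,t_l<1<t_j$, and *light* if $t_j<1<t_i,t_l$.

### 6.1 The threshold for the log-normal model

The log-normal model has $u_j=j\mu+j^2v^2/2$, with parameters $(\mu,v^2)$ and $v^2>0$. For $i<j<l$, put
$$\alpha=\frac{l-j}i,\qquad\beta=\frac{j-i}l,\qquad\omega=\frac{l-i}j,$$
so that $\alpha u_i-\omega u_j+\beta u_l=0$ on the model.

**Theorem 6.1.** *Let $3\le M\le6$. Squared losses are safe for the log-normal model and $p$ if and only if, for all $i<j<l$,*
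$$\frac{y_i^{\alpha}y_l^{\beta}}{y_j^{\omega}}\ \le\ 2^{\alpha+\beta}\left(\frac{\alpha+2\beta}{2\alpha+\beta}\right)^{\alpha-\beta}.\tag{3}$$
*The condition is necessary for every $M$. For $M=3$ it reads $y_1^3y_3\le\frac{400}{49}\,y_2^3$.*

*Proof.* **Assumption (P).** Temporarily allow all real values of $v^2$. The quantities $e_j=\log t_j$ are affine in the parameters. So $A$ is a union of closed triangles, possibly single points, whose vertices each match two moments. Since $y_j^{1/j}$ is strictly increasing, every vertex has $v^2>0$. Thus $A$ is a compact subset of the actual model.

Given any parameter, minimize $\sum_je_j^2$ over the compact set of parameters that dominate it. If the minimizer were outside $A$, its sequence of signs would be monotone with at most one zero. These are the signs of $j(a+bj)$ for some $a,b$. A small step against that tangent direction would shrink every nonzero $e_j$ and keep any zero, a contradiction. So (P) holds.

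Fix a triple, and let $\Delta$ and $\Lambda$ be the left and right sides of (3). Then $\Delta=t_j^\omega/(t_i^\alpha t_l^\beta)$. Put $w(t)=\frac1{1-t}-2$. By (2), at a heavy point $Q_C$ is the quadratic form
$$\alpha w(t_i)\xi_i^2-\omega w(t_j)\xi_j^2+\beta w(t_l)\xi_l^2\quad\text{on the plane}\quad\alpha\xi_i-\omega\xi_j+\beta\xi_l=0.\tag{4}$$
At a light point it is the negative of this expression.

**Light points.** Here $-w(t_i),-w(t_l)>2$ and $w(t_j)>-1$. For $\xi\ne0$, the Cauchy–Schwarz inequality gives
$$Q_C(\xi)>\left(\frac{2\omega^2}{\alpha+\beta}-\omega\right)\xi_j^2 .$$
We have $\alpha+\beta=\omega\bigl(1+\frac{(j-i)(l-j)}{il}\bigr)$, which is at most $2\omega$ when $l\le6$. So $Q_C$ is positive definite.

**An auxiliary inequality.** On $(0,1)^2$ let $q(s,t)=w(s)/\alpha+w(t)/\beta$. Then $q(t_i,t_l)$ is the value of (4) at $\xi=(1/\alpha,0,-1/\beta)$. The function $q$ is increasing and convex in $(\log s,\log t)$. At
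$$s^*=\frac{2\alpha+\beta}{2(\alpha+2\beta)},\qquad t^*=\frac{\alpha+2\beta}{2(2\alpha+\beta)},$$
it vanishes, and its gradient in the logarithmic variables is $\lambda(\alpha,\beta)$ for some $\lambda>0$. Since $(s^*)^\alpha(t^*)^\beta=1/\Lambda$, convexity gives
$$q(s,t)\ge\lambda\log(\Lambda s^\alpha t^\beta).\tag{5}$$

**Heavy points.** Suppose that (4) is not positive definite. We show that $\Delta>\Lambda$. The middle coefficient of (4) is positive. If $w(t_i),w(t_l)\le0$, then (5) and $t_j>1$ give the claim.

Otherwise one outer coefficient is positive and the other is negative. By symmetry, take $w(t_l)<0<w(t_i)$. Minimizing (4) subject to $\beta\xi_l=1$ shows that
$$\left(\frac{\alpha}{w(t_i)}-\frac{\omega}{w(t_j)}\right)^{-1}+\frac{w(t_l)}\beta\le0.\tag{6}$$
Let $s=t_it_j^{-\omega/\alpha}$. If $s\le1/2$, then $q(s,t_l)<0$. Suppose instead that $s>1/2$. The function $-1/w(t)=(t-1)/(2t-1)$ has derivative $t/(2t-1)^2$ with respect to $\log t$. This exceeds $1$ on $(1/2,1)$ and is below $1$ on $(1,\infty)$. Therefore
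$$\frac\alpha{w(s)}>\frac\alpha{w(t_i)}+\omega\log t_j>\frac\alpha{w(t_i)}-\frac\omega{w(t_j)},$$
and (6) again gives $q(s,t_l)<0$. By (5), $\Delta=1/(s^\alpha t_l^\beta)>\Lambda$. Together with Theorem 5.2, this proves sufficiency.

**Necessity.** If $\Delta>\Lambda$, the point with $t_j=1$ and $t_i=s^*$ has $t_l<t^*$, so $q(t_i,t_l)<0$. The same inequality holds at nearby heavy points, and Lemma 5.1(a) applies.

For $M=3$ we have $(\alpha,\beta,\omega)=(1,\frac13,1)$, and cubing (3) gives the constant $16\cdot(5/7)^2=400/49$. $\square$

By Theorem 5.3, some trajectory jumps when (3) fails. The jump also appears in the target itself.

**Theorem 6.2.** *Let $M=3$ and $y_1^3y_3>\frac{400}{49}y_2^3$. There are positive $c_2,c_3$ for which the fitted skewness is a discontinuous function of $c_1$. For some $c_1$ the loss then has a spurious local minimum.*

*Proof.* Rescale the weights so that the loss is $\sum_jc_j(t_j-1)^2$, and put $\delta=\log(y_1^3y_3/y_2^3)$. All fits lie in the triangle
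$$e_1,e_3<0<e_2,\qquad 3e_1-3e_2+e_3=-\delta .$$
Here $s^*=7/10$; put $e^*=\log s^*$. A point of the triangle is stationary for only one weight vector up to scale. The necessity argument above therefore gives $\eta>0$ such that no fit, for any weights, has both $|e_1-e^*|\le\eta$ and $e_2\le\eta$.

Fix $c_3=1$ and $c_2>(\exp\eta-1)^{-2}$. The vertex $(0,0,-\delta)$ has loss below $1$. So every fit has $e_2<\eta$, and hence $|e_1-e^*|>\eta$. Call a fit *left* if $e_1<e^*$ and *right* otherwise.

As $c_1\to0$, the fits have $e_1\to-\delta/3<e^*$. As $c_1\to\infty$, they have $e_1\to0$. The sets of $c_1$ admitting a left fit and a right fit are closed and nonempty, and they cover $(0,\infty)$. So some $\bar c_1$ admits both. By the lemma of Hu and Kash used above, all fits are left below $\bar c_1$ and right above it.

Since $v^2=\log(y_2/y_1^2)+e_2-2e_1$, the fitted $v^2$ drops by at least $3\eta$ at $\bar c_1$. Skewness is strictly increasing in $v^2$, so it jumps too.

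Finally, take a compact neighborhood of the left fits at $\bar c_1$ inside $\{e_1<e^*\}$. For slightly larger $c_1$, the minimum over this neighborhood is still attained in its interior. That local minimum is not global. $\square$

### 6.2 Correspondence to empirical results

Table 3 of Hu and Kash reports the moments of the two samples on which their optimizer was sensitive to its starting point. The ratios $y_1^3y_3/y_2^3$ are about $1.14$ and $0.0045$, both below $400/49\approx8.16$. So on these samples there is exactly one stationary point with $v^2>0$, for every weight. This proves their conclusion that multiple local minima were not the cause.

That conclusion does not extend to all data. A Pareto distribution with tail index $3.04$ has ratio about $10.07$, so Theorem 6.2 applies to it. Renormalizing the weights cannot restore safety, because safety concerns all weights.

## 7 Extensive analysis for the choice of sub-losses

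Changing the sub-losses can remove the threshold. For the log-normal model this follows from the familiar convexity of QLIKE in $\log r$ (Wedderburn, 1976). The other three skewness models are curved in the coordinates $u_j$, so that argument does not apply to them.

**Theorem 7.1.** *Let $M=3$. The QLIKE sub-losses are safe for the log-normal, Gamma and log-logistic models for every $p$. They are safe for the Beta model for every $p$ on $(0,1)$.*

*No other power loss has this property. For suitable $p$ and $c$, there is a spurious stationary point in the log-logistic model if $\nu<2$, and in the log-normal model if $\nu>2$.*

*Sketch of proof.* In each curved model, the curvature term of (2) is favorable on one side of the model. On the other side, the inequalities $y_2>y_1^2$ and $y_1y_3>y_2^2$ limit the residual enough for the loss term to dominate. For the log-logistic model the two terms have the same order as the third moment diverges, and this rules out $\nu<2$. The complete proof is in Appendix A.

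## 8 Conclusions

Proper losses that agree on the correct report can differ in whether a stationary point is the correct fit. For correctly specified Chebyshev models, the deciding property is total nonnegativity of the Hessian. This gives the fully separable framework a justification beyond convenience.

Under misspecification and Assumption (P), spurious stationary points can be detected from $d+1$ sub-properties at a time, and uniqueness at all weights is equivalent to continuity of the trajectories. In the skewness models of Hu and Kash, replacing squared losses by QLIKE gives a unique stationary point for every non-degenerate data set and every weight.

## 9 Discussion

Our results count stationary points. They do not bound the speed of local search, and a safe loss can still be badly conditioned. For seven or more moments we have shown only that (3) is necessary, since the estimate for light points no longer applies.

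Theorem 7.1 concerns three moments and four families. We do not know whether it extends to more moments outside the log-normal model, or whether a single structural property of these families explains it.

## Appendix A. Proof of Theorem 7.1

### A.1 The quadratic form

We may assume that $y$ is not on the model. Each model satisfies an equation $G(u)=0$, given below, for which $N=\nabla G$ has signs $(+,-,+)$. Differentiating $G(u(\theta))=0$ twice turns (2) into
$$Q(\xi)=\pm\Bigl(\sum_jN_j\kappa(t_j)\xi_j^2-\nabla^2G(\xi,\xi)\Bigr),\qquad N\cdot\xi=0,\tag{7}$$
with the plus sign at light points. For QLIKE this gives $Q=Q_0-\nabla^2G$ at light points and $Q=Q_0+\nabla^2G$ at heavy points, where
$$Q_0(\xi)=\sum_j\frac{|N_j|\,\xi_j^2}{|t_j-1|}.$$

The moment vectors of non-degenerate distributions on $(0,\infty)$ are the positive vectors with $y_2>y_1^2$ and $y_1y_3>y_2^2$. Put $\eta=r_1r_3/r_2^2-1$. At a light point,
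$$1+|t_1-1|+|t_2-1|\le \frac{t_1}{t_2}<\frac{t_1t_3}{t_2^2}<1+\eta .$$
So if $|N_2|\ge N_1$, Cauchy–Schwarz gives, at light points,
$$(\lambda_1\xi_1+\lambda_2\xi_2)^2\le\max(\lambda_1^2,\lambda_2^2)\,\frac{\eta}{N_1}\,Q_0(\xi).\tag{8}$$

In the three scale families, use the parameters $u_1$ and $x=u_2-2u_1>0$. Then $G=u_3-3u_1-F(x)$ for a function $F$, and
$$N=(2F'-3,\,-F',\,1),\qquad\nabla^2G(\xi,\xi)=-F''\,(\xi_2-2\xi_1)^2 .$$

### A.2 Positive definiteness for QLIKE

**Log-normal.** Here $F=3x$, so $Q=Q_0$.

**Gamma.** With shape $a$, we have $e^x=1+1/a$ and $F=x+\log(2e^x-1)$. Hence
$$N_1=\frac{3a+2}{a+2}<|N_2|,\qquad F''=-\frac{2a(a+1)}{(a+2)^2},\qquad\eta=\frac1{a+1}.$$
At heavy points $Q\ge Q_0$. At light points (8) gives, for $\xi\neq0$,
$$\frac{\nabla^2G}{Q_0}\le\frac{8a}{(a+2)(3a+2)}<1 .$$

**Log-logistic.** Here $r_j=e^{j\mu}\,js/\sin js$ with $0<s<\pi/3$. Put $z=\frac13\tan^2s\in(0,1)$. Direct computation gives
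$$F=2x-\log(1-z),\qquad e^{-x}=\frac{s}{\tan s}=\int_0^1\frac{d\tau}{1+3z\tau^2}=:J(z).$$
Regard $z$ as a function of $x$, and put $R=z'/(1-z)>0$ and $B=z''/z'$. Then
$$F'=R+2,\qquad F''=R^2+BR,\qquad N_1=2R+1 .$$
Since $z'=-J/J_z$, the substitution $\tau\tan s=\tan\varphi$ gives
$$B+1=\frac{JJ_{zz}}{J_z^2}=\frac{2E[\sin^4\varphi]}{E[\sin^2\varphi]^2},$$
where $\varphi$ is uniform on $(0,s)$.

Berwald's (1947) inequality states that, for a nonnegative concave function $f$ of a uniform variable on an interval, $((k+1)E[f^k])^{1/k}$ is nonincreasing in $k>0$. Taking $k=2,4$ gives $B\le13/5$. Jensen's inequality gives $B\ge1$. In particular $F''>0$, so $Q\ge Q_0$ at light points.

At heavy points, $y_2>y_1^2$ gives $t_1^2>e^{-x}>\pi/(3\sqrt3)>9/16$, so $1-t_1<1/4$. Also $1-t_3<1$. On the tangent plane, $F'\cdot(\xi_2-2\xi_1)=\xi_3-3\xi_1$. Cauchy–Schwarz now gives
$$\frac{|\nabla^2G|}{Q_0}\le\frac{F''}{F'^2}\left(1+\frac9{4N_1}\right)\le\frac{2R^3+\frac{169}{20}R^2+\frac{169}{20}R}{2R^3+9R^2+12R+4}<1 .$$

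**Beta.** For $\mathrm{Beta}(a,b)$ put $s=a+b$ and $\psi(\ell)=1/(1-e^\ell)$. With $u_0=0$, the numbers $\psi_i=\psi(u_{i+1}-u_i)=(s+i)/b$ form an arithmetic progression. So we take $G=\psi_0-2\psi_1+\psi_2$.

Let $P_i=(a+i)(s+i)$. From $\psi'=\psi(\psi-1)$ we get
$$b^2N=(P_0+2P_1,\,-2P_1-P_2,\,P_2).$$
Thus $|N_2|>N_1$ and $b^2N_1=3as+2a+2s+2$. Also $\eta=b/((a+1)(s+2))$.

Let dots denote derivatives along a tangent direction $\xi$. The term of $\nabla^2G$ coming from $\psi_i$ is $\dot\psi_i^2/\psi_i+\dot\psi_i^2/(\psi_i-1)$. This equals
$$\frac1b\left(\frac{\dot s^2}{s+i}+\frac{\dot a^2}{a+i}\right)$$
plus an affine function of $i$. Put $\Xi_z=(2z+1)\xi_1-(z+1)\xi_2$. Then $b\dot s=s(s+1)\Xi_a$ and $b\dot a=a(a+1)\Xi_s$. Taking the second difference in $i$ gives
$$\nabla^2G(\xi,\xi)=\frac2{b^3}\left(\frac{s(s+1)}{s+2}\,\Xi_a^2+\frac{a(a+1)}{a+2}\,\Xi_s^2\right)\ge0 .$$
This settles heavy points. At light points (8) gives
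$$b^2N_1\,\frac{\nabla^2G}{Q_0}\le\frac{2s(s+1)}{(s+2)^2}\cdot\frac{(2a+1)^2}{a+1}+\frac{2a}{a+2}\cdot\frac{(2s+1)^2}{s+2}.$$
The first product is at most $\frac{2s}{s+3}(4a+1)\le\frac{s+3}6(4a+1)$. The second is at most $\frac{2a}{a+2}(4s+\frac12)\le(2a+1)s+1$. Their sum is at most
$$\tfrac83as+2a+\tfrac76s+\tfrac32<b^2N_1 .$$

Hence $Q$ is positive definite in all four models.

### A.3 Uniqueness and existence for QLIKE

**Uniqueness in the scale families.** For fixed $x$, the loss is strictly convex and coercive in $u_1$, with positive second derivative. Minimizing over $u_1$ leaves a smooth function of $x$ on an interval, whose critical points correspond to the stationary points. By Lemma 5.1(b), all of them are nondegenerate minima. So there is at most one.

**Uniqueness in the Beta family.** The moments extend continuously to $(a/s,\,s)\in[0,1]\times[0,\infty]$. The boundary values are $(m,m^2,m^3)$ and $(m,m,m)$ with $0\le m\le1$. Their residuals have the signs of $m-y_j^{1/j}$ and $m-y_j$, respectively. Both sequences are strictly monotone, so neither weakly alternates. Thus $A$ is compact, and Lemma 5.1(b) applies.

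**Existence.** The loss is coercive in $u\in\mathbb R^3$, so it attains its minimum on the closure of the model in these coordinates. The closure adds the edge $r=(m,m^2,m^3)$, and for Beta also the edge $r=(m,m,m)$. At the Beta corner $m=1$ all residuals are positive, and decreasing $m$ lowers the loss. Suppose the minimum is attained at any other edge point, and let $g=\nabla_u\mathcal L_c$ there.

On the first edge, minimality along the edge gives $g_1+2g_2+3g_3=0$. The signs of $m-y_j^{1/j}$ then force $g_1>0>g_3$. In all four models $(0,1,3)$ is an inward tangent direction in the coordinates $u$. The derivative in this direction is
$$g_2+3g_3=\tfrac12(3g_3-g_1)<0 .$$

On the second edge, $g_1+g_2+g_3=0$ and $g_1<0<g_3$. The direction $-(0,1,\frac32)$ is inward, and the derivative along it is $g_1-g_3/2<0$.

Both cases contradict minimality. So a fit exists, and it is the unique stationary point.

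### A.4 The other exponents

By Lemma 5.1(a), it suffices to find a model point $r$ and ratios $t_j$ such that $y_j=r_j/t_j$ is a moment vector and (7) takes a negative value.

**The case $\nu>2$.** Use the log-normal model. Fix $t_2<1$, and fix $t_1,t_3>1$ so large that $\kappa(t_1),\kappa(t_3)<0$. Then $Q(\xi)<0$ for $\xi=(1,0,-3)$. Since $r_2/r_1^2=r_1r_3/r_2^2=e^{v^2}$, the vector $y$ is a moment vector once $v^2$ is large.

**The case $\nu<2$.** Use the log-logistic model. As $t\to0$ we have $-\kappa(t)\to\nu-1<1$, so we can fix $t_3<1$ with $-\kappa(t_3)<1$. Fix $t_1<1<t_2$ close to $1$. Then $y$ is a moment vector for all $s$ near $\pi/3$. For $\xi=(0,1,F')$, equation (7) gives
$$Q(\xi)=\kappa(t_2)F'-\kappa(t_3)F'^2-F''.$$
As $s\to\pi/3$ we have $F'\to\infty$, while $F''\ge(F'-2)^2$. So $Q(\xi)$ is eventually negative. $\square$
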